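\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{The AUC Cost of Jeffreys-Optimal Channels\\ for Quadratic Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channels for discriminating two Gaussian image classes are often designed by maximizing the Jeffreys divergence, and then judged by the area under the ROC curve (AUC). When both the means and the covariances differ, these criteria can select different subspaces. We determine how much AUC this can cost. A Jeffreys maximizer with $p+c$ channels falls short of the best $p$-channel AUC by at most $e^{3-c}/(2p)$, for every image dimension and every pair of Gaussian classes. An explicit family of examples shows that the order $1/p$ and the exponential rate $e^{-c}$ are both optimal. In particular, no fixed number of spare channels removes the loss. An optimization gap $\Gamma$ in the divergence costs at most a further $\sqrt\Gamma/\pi$. We also prove that a closed-form design removes the loss with one spare channel: the $p$ leading Fukunaga--Koontz vectors together with the Hotelling template have an AUC at least as large as that of any $p$ linear channels.
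\end{abstract}

\section{Introduction}\label{sec:intro}

The ideal observer for two Gaussian classes is a quadratic function of the image, and for large images it is expensive to build. A channelized observer first reduces the image $g\in\R^n$ to
\[
v=Tg,
\]
where $T$ is a $p\times n$ matrix of full row rank, and then applies the likelihood ratio test to $v$. Only the row space of $T$ matters, so $T$ is a point of the Grassmann manifold $\Gr(p,n)$.

Let $K_1,K_2$ be the class covariances, let $s$ be the difference of the class means, and put $C_i=TK_iT^\top$. Following Kupinski and Clarkson \cite{KC}, Talwar, Kupinski and Jalilzadeh \cite{TKJ} choose $T$ by maximizing the Jeffreys divergence
\begin{equation}\label{eq:J}
J(T)=\tr(C_2^{-1}C_1)+\tr(C_1^{-1}C_2)-2p+s^\top T^\top(C_1^{-1}+C_2^{-1})Ts .
\end{equation}
They develop an inexact Riemannian gradient method for this purpose and evaluate its output by the AUC. The benchmark for such an evaluation is
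\begin{equation}\label{eq:Astar}
A_p^*=\max_{T\in\Gr(p,n)}\AUC(T).
\end{equation}
If $s=0$ or $K_1=K_2$, the maximizers of \eqref{eq:J} attain \eqref{eq:Astar}, and they are known in closed form. Otherwise, as noted in \cite{TKJ}, no analytical maximizer is available, so numerical optimization is most needed. But in this case the two criteria can disagree. In the two-pixel example of Remark~\ref{rem:example}, the channel that maximizes $J$ has AUC $0.84$, while another channel has AUC $0.97$.

We therefore ask: \emph{how much AUC can be lost by maximizing $J$, and how many spare channels recover it?}

\subsection{Related work}

Linear features that maximize the divergence between two normal populations go back to Kullback \cite{Kullback}. For equal means the solution is the Fukunaga--Koontz transform \cite{FK}. The closest work to ours is \cite{KC}, which solves the equal-mean problem for five figures of merit and shows that several of them share their optimal channels. Related equal-mean results are given in \cite{DWT,LM}.

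For unequal means and covariances, Fukunaga \cite[Chapter 10]{Fukunaga} discusses suboptimal designs for the Bhattacharyya distance that combine the Fisher direction with covariance eigenvectors. Chen and Kortje \cite{CK} propose two projections for the Kullback--Leibler divergence, each suited to a parameter regime. Algorithm~\ref{alg} below is a design of this classical kind. What is new is its AUC guarantee.

Inequalities between a divergence and the detection performance of a \emph{fixed} pair of distributions have a long history; see Kailath \cite{Kailath} for the error probability and Khajavi and Kuh \cite{KK} for the AUC. Nguyen, Wainwright and Jordan \cite{NWJ} show that essentially different $f$-divergences cannot rank all quantizers alike. These results do not give a loss that vanishes with the number of channels. We know of no earlier bound of that kind for general Gaussian classes.

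We borrow two tools. One is the integral representation of the ideal-observer AUC due to Barrett, Abbey and Clarkson \cite{BAC}, of which Lemma~\ref{lem:auc} is a variant derived from Craig's formula \cite{Craig}. The other is Buzano's extension of the Cauchy--Schwarz inequality \cite{Buzano}.

\subsection{Contribution}

Let $R(p,c)$ be the largest amount by which a Jeffreys maximizer with $p+c$ channels can fall short of $A_p^*$, over all dimensions and all pairs of Gaussian classes. We prove the following.
\begin{itemize}
\item \textbf{Guarantee for the Jeffreys Maximizer:} For all $p\ge1$ and $c\ge0$ we have $R(p,c)\le e^{3-c}/(2p)$. No condition number, spectral gap or signal strength enters the bound.

\item \textbf{Sharpness:} For $p\ge3$ we have $R(p,c)\ge e^{-c-10}/((c+4)(p+c))$. Hence $R(p,c)=\Theta(1/p)$ for each fixed $c$. For each fixed $p\geq1$ we have $R(p,c)=e^{-c+o(c)}$.

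\item \textbf{Inexact Maximization:} If $J(T)$ is within $\Gamma$ of its maximum, the guarantee weakens by at most $\sqrt\Gamma/\pi$.

\item \textbf{Closed-Form Design:} One generalized eigendecomposition and one linear solve give at most $p+1$ channels whose AUC is at least $A_p^*$.
\end{itemize}

Section~\ref{sec:prelim} expresses both criteria in common coordinates. Section~\ref{sec:upper} proves the guarantees and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:imaging} evaluates the guarantees at the number of channels used in \cite{TKJ}.

\section{Mathematical preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. Logarithms are natural.

\begin{definition}(AUC and Worst-Case Loss)
Draw one image from each class, independently. Then $\AUC(T)$ is the probability that the likelihood ratio of $Tg$ (class 1 over class 2) is larger for the class 1 image, with ties counted as one half. Let $J_k^*$ be the maximum of $J$ on $\Gr(k,n)$. For integers $p\ge1$ and $c\ge0$, define
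\[
R(p,c)=\sup\big\{A_p^*-\AUC(T)\big\},
\]
where the supremum is over all $n\ge p+c$, all $K_1,K_2\succ0$ and $s\in\R^n$, and all $T\in\Gr(p+c,n)$ with $J(T)=J^*_{p+c}$.
\end{definition}

\subsection{Assumptions}

The following is our only assumption, and it holds throughout.

\begin{assumption}(Gaussian Classes)
The two classes are Gaussian with positive definite covariances $K_1,K_2$ and mean difference $s$.
\end{assumption}

Put $\Sigma=(K_1+K_2)/2$. We center the image at the midpoint of the two means and multiply it by $\Sigma^{-1/2}$. The covariances become $I\pm H$ and the mean difference becomes $\sqrt2\,\beta$, where
\[
H=\tfrac12\Sigma^{-1/2}(K_1-K_2)\Sigma^{-1/2},\qquad \beta=(2\Sigma)^{-1/2}s .
\]
Every symmetric $H$ with $\|H\|<1$ and every $\beta\in\R^n$ can occur. Order the eigenvalues of $H$ so that $|h_1|\ge\dots\ge|h_n|$, and set $\alpha_j=h_j^2/(1-h_j^2)$.

A matrix $T$ with $k$ rows corresponds to the column space $\cU$ of $\Sigma^{1/2}T^\top$. Given a matrix $U$ whose columns are an orthonormal basis of $\cU$, we always write
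\[
B=U^\top HU,\qquad b=U^\top\beta .
\]
Then \eqref{eq:J} becomes $J(T)=4q(\cU)$, where
\begin{align}
q(\cU)&=\tr\big[B^2(I-B^2)^{-1}\big]+b^\top(I-B^2)^{-1}b \label{eq:q1}\\
&=\frac12\sum_\pm\tr\big[(I+bb^\top)(I\pm B)^{-1}\big]-k. \label{eq:q2}
\end{align}
We call the two terms in \eqref{eq:q1} the \emph{covariance part} and the \emph{mean part}.

We use Cauchy interlacing, and the fact that the ordered singular values of $B$ are at most $|h_1|,\dots,|h_k|$. We also use that, for $A\succ0$,
\begin{equation}\label{eq:galerkin}
b^\top(U^\top AU)^{-1}b=\max_{x\in\cU}\,(2\beta^\top x-x^\top Ax)\le\beta^\top A^{-1}\beta ,
\end{equation}
with equality if $A^{-1}\beta\in\cU$. In particular, the mean part of $\cU$ is at most that of $\R^n$, with equality if $\cU$ contains both vectors $(I\pm H)^{-1}\beta$.

\subsection{The forced-choice experiment}

Suppose that two independent normalized images $X,Y$, one from each class, are shown in random order. An observer must guess the order. Let $\mathcal E(\cU,\cV)$ be the least error probability of an observer who sees the orthogonal projections of $X-Y$ onto $\cU$ and of $X+Y$ onto $\cV$. Enlarging $\cV$ cannot increase this error.

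If $\cV=\cU$, the observer sees the two channelized images, and the optimal rule compares their likelihood ratios. Hence $1-\AUC(\cU)=\mathcal E(\cU,\cU)$. Allowing $\cV\neq\cU$ will give a bound on all channel matrices at once.

Throughout, $y\ge0$ is an integration variable, and
\[
t=1+y^2,\qquad \langle F\rangle=\frac1\pi\int_0^\infty F(y)\,\frac{dy}{t},\qquad\text{so that }\langle1\rangle=\frac12 .
\]

\begin{lemma}\label{lem:auc}
Let $P$ be the orthogonal projector onto $\cV$, and let $S=U^\top HPHU$. Then
\[
\mathcal E(\cU,\cV)=\Big\langle\det\big(I+tS(I-S)^{-1}\big)^{-1/2}\exp\Big(-\frac t2\,b^\top(I+y^2S)^{-1}b\Big)\Big\rangle .
\]
\end{lemma}

\begin{proof}
The vector $\xi=P(X+Y)/\sqrt2$ has law $N(0,P)$ under both orders. Given $\xi$, the vector $U^\top(X-Y)/\sqrt2$ is Gaussian with covariance $I-S$ and mean $\pm(b+U^\top H\xi)$, where the sign is determined by the order. The optimal error is therefore $\mathbb E\,\Phi(-\sqrt Q)$, with
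\[
Q=|(I-S)^{-1/2}(b+U^\top H\xi)|^2 .
\]
Craig's formula \cite{Craig} states that $\Phi(-\sqrt Q)=\langle e^{-tQ/2}\rangle$ for $Q\ge0$.

In an eigenbasis of $S$, with eigenvalues $S_j$, the variable $Q$ has the law of $\sum_j(b_j+\sqrt{S_j}Z_j)^2/(1-S_j)$ for independent standard normal $Z_j$. Thus
\[
\mathbb E\,e^{-tQ/2}=\prod_j\Big(1+\frac{tS_j}{1-S_j}\Big)^{-1/2}\exp\Big(-\frac{t\,b_j^2}{2(1+y^2S_j)}\Big),
\]
and Fubini's theorem gives the claim.
\end{proof}

For $\cV=\cU$ we have $S=B^2$. Hence
\begin{equation}\label{eq:psi}
1-\AUC(\cU)=\langle e^{-\psi(\cU)}\rangle,\qquad \psi(\cU)=\Lambda(\cU)+\mu(\cU),
\end{equation}
where the nonnegative functions of $y$ on the right are
\[
\Lambda(\cU)=\tfrac12\log\det\big(I+tB^2(I-B^2)^{-1}\big),\qquad
\mu(\cU)=\tfrac t2\,b^\top(I+y^2B^2)^{-1}b .
\]
We will compare them with
\begin{equation}\label{eq:ideal}
\Lambda_p=\frac12\sum_{j=1}^p\log(1+t\alpha_j),\qquad
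\bar\mu=\frac t2\,\beta^\top(I+y^2H^2)^{-1}\beta,\qquad
E_p=\langle e^{-\Lambda_p-\bar\mu}\rangle .
\end{equation}

\begin{remark}[The two criteria disagree]\label{rem:example}
Let $H=\diag(h_1,0)$ and $\beta=(0,m)^\top$, with $m>0$ and $\alpha_1>m^2$. For a unit vector whose squared first coordinate is $x$, the inequality $q\le\alpha_1$ reads $\alpha_1x^2+m^2(1-x)\le\alpha_1$. This holds, with equality only at $x=1$, so the first axis is the unique Jeffreys-optimal channel. Its AUC is $\mathbb E\,\Phi(\sqrt{\alpha_1}|Z_1|)=\frac12+\frac1\pi\arctan\sqrt{\alpha_1}$, while the second axis has AUC $\Phi(m)$. For $m=1.85$ and $\alpha_1$ close to $m^2$, these values are about $0.842$ and $0.968$.
\end{remark}

\section{Channel Design and Theoretical Guarantees}\label{sec:upper}

We first show that no $p$ channels have error below $E_p$, and that Algorithm~\ref{alg} does at least as well as $E_p$ with one more channel. The generalized eigenvalues in the algorithm are $(1+h_j)/(1-h_j)$. In normalized coordinates, its output is therefore spanned by $\beta$ and by eigenvectors of $H$ for $h_1,\dots,h_p$.

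\begin{algorithm}[htbp]
\caption{Fukunaga--Koontz Channels with the Hotelling Template}\label{alg}
\begin{algorithmic}[1]
\STATE{\bf Input:} $K_1$, $K_2$, $s$ and $p$
\STATE Find a $K_2$-orthogonal basis of solutions of $K_1v=\lambda K_2v$
\STATE Keep the $p$ vectors $v_1,\dots,v_p$ with the largest values of $\lambda+1/\lambda$
\STATE{\bf Output:} $T_{\rm FKH}$, with row space spanned by $v_1,\dots,v_p$ and $(K_1+K_2)^{-1}s$
\end{algorithmic}
\end{algorithm}

\begin{theorem}(One Spare Channel)\label{th:closed}
For every $1\le p\le n$,
\[
A_p^*\le1-E_p\le\AUC(T_{\rm FKH}).
\]
\end{theorem}

\begin{proof}
Let $\dim\cU=p$. Revealing all of $X+Y$ gives $1-\AUC(\cU)\ge\mathcal E(\cU,\R^n)$. We evaluate the right side by Lemma~\ref{lem:auc}, with $S=U^\top H^2U$. By interlacing, the determinant factor is at least $e^{-\Lambda_p}$. By \eqref{eq:galerkin} with $A=I+y^2H^2$, the exponential factor is at least $e^{-\bar\mu}$. This proves the first inequality.

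Now let $\cV$ be spanned by the $p$ leading eigenvectors of $H$, and let $\cU=\cV+\R\beta$. Then $1-\AUC(\cU)\le\mathcal E(\cU,\cV)$. Here $S=\diag(h_1^2,\dots,h_p^2,0)$, where the last entry is absent if $\beta\in\cV$. The determinant factor equals $e^{-\Lambda_p}$. Writing $\beta_j$ for the coordinates of $\beta$ in the eigenbasis of $H$, we have
\[
\frac t2\,b^\top(I+y^2S)^{-1}b=\frac t2\Big(\sum_{j\le p}\frac{\beta_j^2}{1+y^2h_j^2}+\sum_{j>p}\beta_j^2\Big)\ge\bar\mu .
\]
Hence $\mathcal E(\cU,\cV)\le E_p$.
\end{proof}

\subsection{Analysis of the Jeffreys Maximizer}

We now bound $\Lambda(\cU)$ and $\mu(\cU)$ from below when $\cU$ nearly maximizes $J$. The first lemma treats $\Lambda(\cU)$, and shows that one further channel would add little divergence.

\begin{lemma}\label{lem:exchange}
Let $\dim\cU=k\ge4$ and $\Gamma=J_k^*-4q(\cU)$. Then the following hold:
\begin{itemize}
\item[(i)] $\Lambda(\cU)\ge\Lambda_{k-2}-t\Gamma/8$.
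\item[(ii)] $q(\mathcal W)\le q(\cU)+\alpha_{k-3}+\Gamma/4$ for every subspace $\mathcal W$ of dimension $k+1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\hat\alpha_1\ge\dots\ge\hat\alpha_k$ be the eigenvalues of $B^2(I-B^2)^{-1}$, so that $\hat\alpha_j\le\alpha_j$. Take a $k$-dimensional subspace containing the $k-2$ leading eigenvectors of $H$ and both vectors $(I\pm H)^{-1}\beta$. Its mean part is at least that of $\cU$, and its covariance part is at least $\sum_{j\le k-2}\alpha_j$. Therefore
\[
\sum_{j\le k}\hat\alpha_j\ge\sum_{j\le k-2}\alpha_j-\frac\Gamma4 .
\]
Put $f(x)=\log(1+tx)$ and $D=f'(\hat\alpha_{k-2})\in(0,t]$. By concavity, $f(\hat\alpha_j)-f(\alpha_j)\ge D(\hat\alpha_j-\alpha_j)$ for $j\le k-2$, and $f(\hat\alpha_j)\ge D\hat\alpha_j$ for $j=k-1,k$. Summing gives $2\Lambda(\cU)-2\Lambda_{k-2}\ge-D\Gamma/4\ge-t\Gamma/4$.

(ii) Diagonalize the compression of $H$ to $\mathcal W$. Its five eigenvalues of smallest modulus have modulus at most $|h_{k-3}|$. Three of them are all nonnegative or all nonpositive. Let $\mathcal W_1$ be spanned by the corresponding three eigenvectors, and let $\mathcal W_2$ be spanned by the other $k-2$. For every subspace $\mathcal P\subseteq\mathcal W_1$, the compression to $\mathcal P\oplus\mathcal W_2$ is block diagonal. Hence $q(\mathcal P\oplus\mathcal W_2)=q(\mathcal P)+q(\mathcal W_2)$.

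By \eqref{eq:galerkin}, applied inside $\mathcal W_1$, some plane $\mathcal P\subset\mathcal W_1$ has the same mean part as $\mathcal W_1$. Let $\theta_1\ge\theta_2\ge\theta_3$ be the moduli of the three eigenvalues. Since their signs agree, interlacing shows that the two eigenvalues on $\mathcal P$ have moduli at least $\theta_2$ and $\theta_3$. The covariance part therefore drops by at most $\theta_1^2/(1-\theta_1^2)\le\alpha_{k-3}$. We conclude that
\[
q(\mathcal W)\le q(\mathcal P\oplus\mathcal W_2)+\alpha_{k-3}\le J_k^*/4+\alpha_{k-3}.\qedhere
\]
\end{proof}

The next lemma is the main step. It converts a bound on the divergence gained from one more channel into a bound on $\bar\mu$, for all $y$ simultaneously. Its factor $1/2$ is responsible for the sharp exponential rate.

\begin{lemma}\label{lem:key}
Let $\gamma\ge0$, and suppose that $q(\cU+\R\nu)\le q(\cU)+\gamma$ for every unit vector $\nu\perp\cU$. Then, for every $y\ge0$,
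\[
1+\bar\mu\le\Big(1+\frac{t\gamma}2\Big)\big(1+\mu(\cU)\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one direction.} Let
\[
x=(I+y^2B^2)^{-1}b,\qquad \rho=(I-UU^\top)(\beta-y^2HUBx).
\]
Comparing components in $\cU$ and in $\cU^\perp$ shows that $\beta=(Ux+\rho)+yH(yUBx)$. For $M=[\,I\ \ yH\,]$, the matrix $M^\top(I+y^2H^2)^{-1}M$ is an orthogonal projector. Hence
\begin{equation}\label{eq:residual}
\bar\mu\le\frac t2\big(|x|^2+|\rho|^2+y^2|Bx|^2\big)=\mu(\cU)+\frac t2|\rho|^2 .
\end{equation}
It remains to show that $|\rho|^2\le\gamma(1+\mu(\cU))$. We may assume $\rho\ne0$. Put
\[
\nu=\rho/|\rho|,\qquad z=U^\top H\nu,\qquad d=\nu^\top H\nu,\qquad r=\nu^\top\beta .
\]
Then $|\rho|=r-y^2z^\top Bx$, which is the real part of
\[
\Xi=r-iy\,z^\top(I+iyB)^{-1}b .
\]

\emph{Step 2: the gain from adding $\nu$.} Define
\[
w_\pm=(I\pm B)^{-1}z,\qquad r_\pm=r\mp w_\pm^\top b,\qquad \delta_\pm=1\pm d-z^\top w_\pm .
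\]
The numbers $\delta_\pm$ are Schur complements in the compressions of $I\pm H$ to $\cU+\R\nu$, so they are positive. Consider the vectors $v_+=(w_+,r_+,0)$ and $v_-=(w_-,0,r_-)$. Block inversion in \eqref{eq:q2} gives
\[
1+q(\cU+\R\nu)-q(\cU)=\frac12\sum_\pm\frac{1+|v_\pm|^2}{\delta_\pm}.
\]
Let $\kappa=v_+^\top v_-=z^\top(I-B^2)^{-1}z\ge0$. Then $\delta_++\delta_-=2(1-\kappa)$, so $\kappa<1$. Using the arithmetic--geometric mean inequality twice and Cauchy--Schwarz once, we obtain
\begin{equation}\label{eq:gain}
\begin{split}
1+\gamma&\ge\sqrt{\frac{(1+|v_+|^2)(1+|v_-|^2)}{\delta_+\delta_-}}\\
&\ge\frac{1+|v_+||v_-|}{1-\kappa}\ \ge\ 1+|v_+||v_-|+\kappa .
\end{split}
\end{equation}

\emph{Step 3: Buzano's inequality.} Put
\[
\chi=-\frac{1-iy}{1+iy},\qquad \zeta=\big((1-iy)(I+iyB)^{-1}b,\ 1,\ \chi\big).
\]
Then $|\chi|=1$ and $|\zeta|^2=2\mu(\cU)+2$. The identities
\begin{align*}
(1-iy)(I+iyB)^{-1}-I&=-iy(I+B)(I+iyB)^{-1},\\
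I-(1+iy)(I+iyB)^{-1}&=-iy(I-B)(I+iyB)^{-1}
\end{align*}
show that $v_+^\top\zeta=\Xi$ and $v_-^\top\zeta=\chi\Xi$. The matrix $W=2\zeta\zeta^*/|\zeta|^2-I$ is unitary, so $|v_+^\top Wv_-|\le|v_+||v_-|$. By the triangle inequality and \eqref{eq:gain},
\[
\frac{2|\Xi|^2}{|\zeta|^2}\le|v_+||v_-|+\kappa\le\gamma .
\]
Thus $|\rho|^2\le|\Xi|^2\le\gamma(1+\mu(\cU))$, and \eqref{eq:residual} completes the proof.
\end{proof}

We can now prove the guarantee, for exact and inexact maximizers together.

\begin{theorem}(AUC of a Jeffreys Maximizer)\label{th:main}
Let $p\ge1$, $c\ge0$ and $k=p+c\le n$. For $T\in\Gr(k,n)$, let $\Gamma=J_k^*-J(T)$. Then
\begin{equation}\label{eq:main}
\AUC(T)\ \ge\ A_p^*-\frac{e^{3-c}}{2p}-\frac{\sqrt\Gamma}{\pi}.
\end{equation}
If $c\le2$ and $k\ge4$, the term $e^{3-c}/(2p)$ may be replaced by $\dfrac{1+(3-c)/e}{2(k-3)}$.
\end{theorem}

\begin{proof}
Suppose first that $c\ge3$. Let $\cU$ correspond to $T$, write $\psi=\psi(\cU)$, and put
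\[
\omega=\frac{t\alpha_{k-3}}{2+t\alpha_{k-3}}\in[0,1),\qquad
\ell=\tfrac12\log(1+t\alpha_{k-3}),\qquad x=\frac{t\Gamma}8 .
\]
Note that $\ell=\operatorname{artanh}\omega\ge\omega$.

By Lemma~\ref{lem:exchange}(ii), Lemma~\ref{lem:key} applies with $\gamma=\alpha_{k-3}+\Gamma/4$. Since $1+t\gamma/2\le(1+x)/(1-\omega)$, it gives
\[
(1-\omega)(1+\bar\mu)\le(1+x)(1+\mu(\cU)).
\]
We add the inequality $\Lambda_{k-2}\le\Lambda(\cU)+x$ of Lemma~\ref{lem:exchange}(i), and obtain
\[
\psi_0:=\Lambda_{k-2}+(1-\omega)\bar\mu-\omega\ \le\ \psi+x(2+\psi).
\]
Since $\psi\ge0$, it follows that $e^{-\psi}-e^{-\psi_0}\le x(2+\psi)e^{-\psi}\le2x$. This difference is also at most $1$. Therefore
\begin{equation}\label{eq:gap}
\langle e^{-\psi}\rangle-\langle e^{-\psi_0}\rangle\le\frac1\pi\int_0^\infty\min\Big\{\frac\Gamma4,\frac1{y^2}\Big\}\,dy=\frac{\sqrt\Gamma}\pi .
\end{equation}

The $\alpha_j$ are nonincreasing and $p\le k-3$. Hence $\Lambda_p\ge p\omega$ and $\Lambda_{k-2}\ge\Lambda_p+(c-3)\omega$. The second inequality gives
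\[
\psi_0\ge\Lambda_p+(1-\omega)\bar\mu+\omega(c-4).
\]
By convexity of the exponential, and because $\omega e^{-p\omega}\le1/(ep)$,
\[
e^{-\psi_0}\le e^{-\Lambda_p}\big((1-\omega)e^{-\bar\mu}+\omega e^{4-c}\big)\le e^{-\Lambda_p-\bar\mu}+\frac{e^{3-c}}p .
\]
Integrating, and using \eqref{eq:psi} and \eqref{eq:gap}, we get
\begin{equation}\label{eq:withE}
1-\AUC(T)\le E_p+\frac{e^{3-c}}{2p}+\frac{\sqrt\Gamma}\pi .
\end{equation}
Theorem~\ref{th:closed} gives $E_p\le1-A_p^*$, which proves \eqref{eq:main} for $c\ge3$.

Now let $c\le2$ and $j=3-c$, and suppose that $k\ge4$. Apply \eqref{eq:withE} with $k-3=p-j$ in place of $p$ and with three spare channels. Since $\Lambda_{k-3}\ge(k-3)\ell$ and $\Lambda_p-\Lambda_{k-3}\le j\ell$,
\[
E_{k-3}-E_p\le\big\langle j\ell\,e^{-(k-3)\ell}\big\rangle\le\frac{j}{2e(k-3)} .
\]
This proves the last statement of the theorem.

It remains to deduce \eqref{eq:main} for $c\le2$. If $p\le e^j$, it holds because $\AUC(T)\ge1/2$. If $p>e^j$, then $k\ge4$, and for $j\in\{1,2,3\}$ we have
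\[
\frac{1+j/e}{2(p-j)}\le\frac{e^j}{2p}\cdot\frac{1+j/e}{e^j-j}\le\frac{e^j}{2p}.\qedhere
\]
\end{proof}

Taking $\Gamma=0$ gives the following consequence.

\begin{corollary}\label{cor:upper}
For all $p\ge1$ and $c\ge0$ we have $R(p,c)\le e^{3-c}/(2p)$. In particular, a Jeffreys maximizer with $c\ge3+\log\frac1{2p\delta}$ spare channels has AUC at least $A_p^*-\delta$.
\end{corollary}

\begin{remark}[The optimization gap]\label{rem:gap}
The square root in \eqref{eq:main} is necessary. If $K_1=K_2$ and $Ts=0$, the loss equals $\Phi(\sqrt\Gamma/2)-1/2$.

The gap also cannot be replaced by a gradient norm. Let $\beta=0$ and $H=\theta I_k\oplus(-\theta'I_k)$, with $\theta,\theta'\in(0,1)$. Near the first block all eigenvalues of $B$ lie in $(0,\theta]$, so this block is a local maximizer of $J$. Its loss tends to $1/2$ as $\theta\to0$ and $\theta'\to1$.
\end{remark}

\begin{remark}[The role of symmetrization]
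The order $1/p$ fails for the one-sided Kullback--Leibler divergence. Take $\beta=0$ and $H=\theta I_p\oplus(-\theta'I_p)$, with $\theta=p^{-1/2}$ and $\theta'=\theta+\theta^2/2$. Each eigenvalue $h\in[-\theta',\theta]$ of $B$ contributes
\[
\frac h{1-h}-\frac12\log\frac{1+h}{1-h}=h^2+\frac23h^3+O(h^4)
\]
to that divergence. This function increases as $h$ moves away from $0$, and for large $p$ it is larger at $\theta$ than at $-\theta'$. So the first block is the maximizer with $p$ channels.

However, $\psi$ is larger on the second block by at least $\frac p2(\theta'^2-\theta^2)\ge\theta/2$ for every $y$. The error of the second block tends to $\langle e^{-t/2}\rangle=\Phi(-1)$. By \eqref{eq:psi}, the loss is at least $(\Phi(-1)+o(1))/(2\sqrt p)$.
\end{remark}

\section{Sharpness of the Guarantee}\label{sec:lower}

The examples in this section have two directions with a strong covariance contrast, one direction with only a mean signal, and many directions with a weak covariance contrast. A slight tilt of the strong channels lets $J$ collect most of the mean signal, although the AUC gains almost nothing from the tilt. The Jeffreys maximizer then spends all its other channels on the weak directions.

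Fix $k\ge2$, $u\ge\sqrt8$ and $0<\epsilon\le1/8$. Define positive numbers by
\[
\eta=\frac1{u^2},\quad \lambda^2=1-\eta,\quad \sigma=2\lambda^2-\epsilon\eta,\quad
w^2=\epsilon\Big(1+\frac{u^2}\sigma\Big),\quad \theta^2=\frac\epsilon{1+\epsilon}.
\]
Then $\lambda^2\ge7/8$ and $1.7\le\sigma\le2$, so $\epsilon(1+u^2/2)\le w^2\le\epsilon u^2$. In dimension $n=k+1$, with standard basis $\mathbf e_1,\dots,\mathbf e_n$, let
\begin{equation}\label{eq:instance}
H=\begin{pmatrix}0&\lambda\\ \lambda&0\end{pmatrix}\oplus(0)\oplus\theta I_{k-2},\qquad
\beta=u\,\mathbf e_1+w\,\mathbf e_3 .
\end{equation}
On the span of $\mathbf e_1$ and $\mathbf e_2$, the function $\psi$ equals
\begin{equation}\label{eq:core}
\psi_*=\log\frac{1+y^2\lambda^2}\eta+\frac{tu^2}{2(1+y^2\lambda^2)}\ \le\ \log(tu^2)+\frac{u^2}2+\frac47 .
\end{equation}
Here we used $t/(1+y^2\lambda^2)\le1/\lambda^2$ and $u^2/\lambda^2=u^2+1/\lambda^2$.

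\begin{lemma}\label{lem:instance}
For the classes \eqref{eq:instance}, $J$ has a global maximizer $\cU$ with $k$ channels such that
\[
\psi(\cU)\le\psi_*+\frac{k-2}2\log(1+t\epsilon)+\epsilon\qquad\text{for all }y\ge0 .
\]
\end{lemma}

\begin{proof}
Every $k$-dimensional subspace is a hyperplane $\nu^\perp$. For an orthonormal basis $U$ of $\nu^\perp$ and $A\succ0$, we have
\[
U(U^\top AU)^{-1}U^\top=A^{-1}-\frac{A^{-1}\nu\nu^\top A^{-1}}{\nu^\top A^{-1}\nu}.
\]
Put $\nu_\pm=(I\pm H)^{-1}\nu$. By \eqref{eq:q2}, maximizing $J$ amounts to minimizing
\[
L(\nu):=1+q(\R^n)-q(\nu^\perp)=\frac12\sum_\pm\frac{|\nu_\pm|^2+(\beta^\top\nu_\pm)^2}{\nu^\top\nu_\pm}.
\]
Write $\nu=(\eta x_1,\eta x_2,x_3,x')$ with $x'\in\R^{k-2}$, and let $m=ux_1+wx_3$. Then
\[
\nu_\pm=\Big(x_1\mp\lambda x_2,\ x_2\mp\lambda x_1,\ x_3,\ \frac{x'}{1\pm\theta}\Big),\qquad
\beta^\top\nu_\pm=m\mp u\lambda x_2 .
\]
The two numerators in $L$ are $N\mp N'+|x'|^2/(1\pm\theta)^2$, and the average of the two denominators is $D+a|x'|^2$. Here $a=1/(1-\theta^2)=1+\epsilon$ and
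\begin{gather*}
N=(1+\lambda^2)(x_1^2+x_2^2)+x_3^2+m^2+u^2\lambda^2x_2^2,\\
N'=2\lambda x_2(2x_1+um),\qquad D=\eta(x_1^2+x_2^2)+x_3^2 .
\end{gather*}
Let $G=\frac14\big(\sqrt{N+N'}+\sqrt{N-N'}\big)^2$. We apply Cauchy--Schwarz to the sum defining $L$, and then the triangle inequality to the two vectors $\big(\sqrt{N\mp N'},\,|x'|/(1\pm\theta)\big)$. This gives
\begin{equation}\label{eq:mediant}
L(\nu)\ge\frac{G+a^2|x'|^2}{D+a|x'|^2}.
\end{equation}

We claim that $G\ge(1+\epsilon)D$. It suffices to consider $(x_1,x_2,x_3)\ne0$ with $G\le(1+\epsilon)D$. The vectors $(x_1\mp\lambda x_2,\,x_2\mp\lambda x_1,\,x_3,\,m\mp u\lambda x_2)$ have lengths $\sqrt{N\mp N'}$. Averaging them gives $G\ge x_1^2+x_2^2+x_3^2+m^2$. Since $(1+\epsilon)\eta\le1/2$, we get
\[
\tfrac12x_1^2+m^2\le\epsilon x_3^2\le\epsilon N .
\]
By Cauchy--Schwarz, $(2x_1+um)^2\le(8+u^2)\epsilon N\le u^2N/4$. Hence $N'^2/N\le u^2\lambda^2x_2^2$. Since $G\ge\sqrt{N^2-N'^2}\ge N-N'^2/N$, it follows that
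\begin{align}
G-(1+\epsilon)D&\ge\sigma(x_1^2+x_2^2)+m^2-\epsilon x_3^2\notag\\
&=\sigma x_2^2+(\sigma+u^2)\Big(x_1+\frac{uw}{\sigma+u^2}\,x_3\Big)^2\ge0 .\label{eq:square}
\end{align}
The equality uses the definition of $w$. This proves the claim, and \eqref{eq:mediant} gives $L\ge1+\epsilon$.

At $x_2=0$, $x'=0$, $x_3=1$ and $x_1=-uw/(\sigma+u^2)$, both fractions in $L$ equal $N/D=1+\epsilon$. So $J$ is maximized by
\[
\cU=\operatorname{span}(\mathbf e_1+\tau\mathbf e_3,\ \mathbf e_2,\ \mathbf e_4,\dots,\mathbf e_n),\qquad
\tau=\frac{\eta uw}{\sigma+u^2}.
\]
For this subspace $B^2=\frac{\lambda^2}{1+\tau^2}I_2\oplus\theta^2I_{k-2}$. Therefore
\[
\Lambda(\cU)\le\log\frac{1+y^2\lambda^2}\eta+\frac{k-2}2\log(1+t\epsilon),\qquad
\mu(\cU)=\frac{t(u+\tau w)^2}{2(1+\tau^2+y^2\lambda^2)} .
\]
Finally, $\tau w=\epsilon/(\sigma u)$, so $(u+\tau w)^2\le u^2+\frac74\epsilon$. Together with $t/(1+y^2\lambda^2)\le8/7$, this gives the stated bound.
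\end{proof}

\begin{theorem}(Lower Bounds)\label{th:lower}
\begin{itemize}
\item[(i)] For all $p\ge3$ and $c\ge0$,
\[
R(p,c)\ge\frac{e^{-c-10}}{(c+4)(p+c)} .
\]
\item[(ii)] For every fixed $p\ge1$, we have $\displaystyle\lim_{c\to\infty}\frac1c\log R(p,c)=-1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $k=p+c$, and let $\cU$ be the maximizer from Lemma~\ref{lem:instance}.

(i) Choose $u^2=2c+8$ and $\epsilon=1/(3k)$. We compare $\cU$ with $\cV=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_p)$, for which
\[
\psi(\cV)=\psi_*+\frac{tw^2}2+\frac{p-3}2\log(1+t\epsilon).
\]
Since $w^2\ge(c+5)\epsilon$, for every $y$ we have
\[
\psi(\cV)-\psi(\cU)\ge\frac{(c+5)t\epsilon}2-\frac{(c+1)t\epsilon}2-\epsilon\ge\epsilon .
\]
By \eqref{eq:psi}, it follows that $\AUC(\cV)-\AUC(\cU)\ge\epsilon\,\langle e^{-\psi(\cV)}\rangle$.

For $y\le1$ we have $t\le2$. The last two terms of $\psi(\cV)$ then sum to at most $\epsilon(u^2+p-3)\le1$, so \eqref{eq:core} gives $\psi(\cV)\le\log(4c+16)+c+6$. The interval $[0,1]$ has weight $1/4$ in $\langle\cdot\rangle$. Hence
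\[
R(p,c)\ge\frac1{3k}\cdot\frac{e^{-c-6}}{16(c+4)},
\]
and $48<e^4$ gives the claim.

(ii) Fix $\epsilon\in(0,1/8]$, choose $u^2=2(1+\epsilon)k$, and let $c\to\infty$. For $y\le k^{-1/2}$, Lemma~\ref{lem:instance} and \eqref{eq:core} give $\psi(\cU)\le(1+\frac32\epsilon)k+O(\log k)$. Therefore
\[
1-\AUC(\cU)\ge\exp\big(-(1+\tfrac32\epsilon)k-O(\log k)\big).
\]
On the other hand, the single channel $\beta$ gives
\[
1-A_p^*\le\mathcal E(\R\beta,\{0\})=\Phi(-|\beta|)\le e^{-(u^2+w^2)/2}\le\exp\big(-(1+\tfrac32\epsilon+\tfrac12\epsilon^2)k\big).
\]
The second bound is exponentially smaller than the first. Hence $\liminf\frac1c\log R(p,c)\ge-1-\frac32\epsilon$. We let $\epsilon\to0$, and use Corollary~\ref{cor:upper} for the opposite inequality.
\end{proof}

\begin{remark}[Ties play no role]
Increase $\theta$ slightly in \eqref{eq:instance}, so that $a>1+\epsilon$. Then \eqref{eq:mediant} and \eqref{eq:square} show that $\cU$ is the \emph{unique} maximizer of $J$. The AUC is continuous in $\theta$, so Theorem~\ref{th:lower} remains true if $R(p,c)$ is restricted to problems with a unique maximizer.
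\end{remark}

\section{Consequences for Imaging}\label{sec:imaging}

The experiments in \cite{TKJ} use $25$ channels and equal means. Table~\ref{tab} shows what Theorem~\ref{th:main} guarantees for the same number of channels when an arbitrary mean signal is present. The entries are proved bounds, and they hold for every image size and correlation structure.

\begin{table}[htbp]
\centering
\caption{Upper bounds on $A_p^*-\AUC(T)$ when $T$ maximizes $J$ with $25$ channels.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Channels $p$ of the competitor & 25 & 22 & 20 & 15\\
\midrule
Bound on the loss & $0.048$ & $0.023$ & $0.0034$ & $3.1\times10^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

Estimation error can be absorbed into the gap. If $T$ maximizes an estimate $\tilde J$ with $|\tilde J-J|\le\Delta$ on $\Gr(k,n)$, then \eqref{eq:main} holds with $\Gamma\le2\Delta$. The AUC here is still that of the ideal observer on the selected channels. By Remark~\ref{rem:gap}, a stationarity guarantee such as the one in \cite{TKJ} does not by itself bound the loss.

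When the generalized eigenproblem can be solved, Theorem~\ref{th:closed} has two further uses. The one-dimensional integral $E_p$ bounds how far any proposed channel matrix is from optimal. Also, running Algorithm~\ref{alg} for $p=1,2,\dots$ reaches any attainable target AUC with at most one channel more than the minimum possible.

\section{Conclusion}

For arbitrary Gaussian classes, maximizing the Jeffreys divergence over $p$ channels costs $\Theta(1/p)$ in AUC in the worst case. With $c$ spare channels the worst-case cost decays as $e^{-c+o(c)}$. The Fukunaga--Koontz vectors together with the Hotelling template remove it with a single spare channel. For $p\ge3$, our upper and lower bounds on $R(p,c)$ differ by a factor of order $(c+1)(1+c/p)$, and we have not determined the exact polynomial correction in $c$. The proofs use the forced-choice description of the AUC, and they make no claim about individual points of the ROC curve.

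\end{document}
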